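\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\paradot}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\overline}
\newcommand{\low}{\underline}

\title{\bf A Short Proof that Learning is Possible\\
in Value-Stable Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent acting in an unknown environment whose responses
may depend on the entire past. Ryabko and Hutter proved that if the
environment comes from a known countable class of value-stable
environments, then one policy attains the optimal average reward
almost surely throughout the class. We give a short elementary proof
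of this theorem under the same assumptions. The agent tries the
candidate environments in decreasing order of value, and moves on when
its rewards fall too far behind that value. The only probabilistic
tools are the union bound and the first Borel--Cantelli lemma. We also
obtain short proofs of the companion theorems on upper and worst-case
self-optimizing policies.
\end{abstract}

\tableofcontents

\bigskip
\centerline{\bf\small Keywords}
\begin{quote}\small
General reinforcement learning, average reward, value-stability,
self-optimizing policies, optimism.
\end{quote}

\section{Introduction}\label{sec:intro}

An agent that learns from one uninterrupted interaction has to live
with the consequences of its experiments. Suppose it knows only that
its environment lies in a class $\C$. Its policy is called
\emph{self-optimizing} if, in every member of $\C$, it earns the same
long-run average reward as an agent that was told the environment in
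advance. Irreversible mistakes can make this impossible. Ryabko and
Hutter \cite{RH06,RH08} introduced a condition, \emph{value-stability},
which says roughly that the damage done in any $k$ steps can be
repaired at a cost of $o(k)$. Their main theorem is that for countable
classes this condition suffices, without any Markov assumption.

\paradot{Approaches to learning in reactive environments}
The proof in \cite{RH08} works by statistical discrimination. The agent
holds two hypotheses, one to exploit and one to explore, and tests them
by their likelihood ratios against a mixture of the class. The start of
each exploration is governed by five conditions and its end by three.
The analysis shows that a misleading hypothesis becomes singular with
respect to the truth. It then appeals to martingale convergence and to
the behaviour of likelihood ratios of singular measures. We are not
aware of a different proof in the literature.

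Later results for general environments concern other criteria. Sunehag
and Hutter \cite{SH12} follow the most optimistic model not yet
excluded by a likelihood test, for discounted rewards and finite or
compact classes. Leike et al.\ \cite{LLOH16} show that Thompson
sampling is asymptotically optimal in mean for countable classes, and
has sublinear expected regret under a different recoverability
assumption.

Another line of work judges models by the rewards they deliver. The
closest to this paper is the BLB algorithm of Maillard, Munos and
Ryabko \cite{MMR11}, which chooses among finitely many state
representations, one of which yields a Markov decision process. Its
exploitation phase runs down a ranked list of models, and discards a
model for the rest of the current stage when it fails a reward test.
Those authors point out that a wrong model is harmless while it pays
well, so that one only has to make the true model pass. Countably many
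representations are treated in \cite{NMRO13}, and a related scheme for
a finite set of policies appears in \cite{ALB13}. Oesterheld, Demski
and Conitzer \cite{ODC23} let countably many hypotheses promise
rewards, follow the highest bidder, and hold it to its promise.

\paradot{What's new}
We show that optimism and a reward test are enough to prove the theorem
of \cite{RH08} in full. Neither principle is ours, and our policy has
the same outline as the exploitation phase of BLB. A comparison of
rewards is also one of the stopping conditions in \cite{RH08}.

The contribution is the proof, which rests on the choice of test. At
step $m$ of stage $s$ we tolerate a shortfall of $2^{-s}m$, where $m$
is counted from the beginning of the whole interaction. This tolerance
is large enough to absorb every error term in the definition of
value-stability. It is also small enough to be summed over all stages,
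whatever their lengths. As a result there is no separate exploration
phase, mixture, likelihood ratio or martingale, and the probability
laws of two environments are never compared.

\paradot{Contents}
Sections~\ref{sec:not} and~\ref{sec:setup} fix the model and the
assumptions. Section~\ref{sec:main} states the theorems and explains
the idea, and Section~\ref{sec:nonrec} covers environments with traps.
Section~\ref{sec:disc} concludes. Complete proofs are in
Appendix~\ref{sec:proofs}; they use no result from the papers cited
above.

\section{Notation and Definitions}\label{sec:not}

The model is that of \cite{RH08}.

\paradot{Strings and sums}
We write $z_{<k}$ for the string $z_1\dots z_{k-1}$ and $r_{k..m}$ for
the sum $r_k+\dots+r_m$. An empty sum is $0$.

\paradot{The agent framework}
At step $k=1,2,\dots$ the agent takes an action $y_k$ and receives
$x_k=r_ko_k$, a reward and an observation. All three range over finite
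sets. Dividing by the largest reward, we assume $r_k\in[0,1]$. Put
$z_k=y_kx_k$. A \emph{policy} $p$ maps each history $z_{<k}$ to an
action, and an \emph{environment} $\nu$ specifies the probabilities
$\nu(x_k\mid z_{<k}y_k)$. Together they determine the law
$\Prob^p_\nu$ of $z_1z_2\dots$

A history $z_{<k}$ is \emph{$\nu$-possible} if
$\nu(x_i\mid z_{<i}y_i)>0$ for all $i<k$. For such a history,
$\Prob^p_\nu(\,\cdot\mid z_{<k})$ is the law of the interaction that
begins with $z_{<k}$ and is continued by $p$ and $\nu$ from step $k$
on.

\section{Setup}\label{sec:setup}

The notions in this section are due to Ryabko and Hutter. Put
\[
  \up V=\limsup_{m\to\infty}\tfrac1m r_{1..m},\qquad
  \low V=\liminf_{m\to\infty}\tfrac1m r_{1..m}.
\]
An environment $\nu$ is \emph{explorable}, with value $V^*_\nu$, if in
$\nu$ every policy has $\up V\le V^*_\nu$ a.s.\ and some policy has
$\low V=\up V=V^*_\nu$ a.s. It is \emph{upper explorable}, with upper
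value $\up V^*_\nu$, if every policy has $\up V\le\up V^*_\nu$ a.s.\
and some policy has equality a.s.

\begin{definition}[value-stable]\label{def:vs}
Let $\nu$ be explorable. It is \emph{value-stable} if one can choose
numbers $r^\nu_i\in[0,1]$ with $\frac1n r^\nu_{1..n}\to V^*_\nu$,
functions $d_\nu$ and $\varphi_\nu$, and a \emph{recovery policy}
$p_\nu^{z_{<k}}$ for each $\nu$-possible history, so that for every
$\eps>0$ we have $d_\nu(k,\eps)=o(k)$,
$\sum_{n\ge1}\varphi_\nu(n,\eps)<\infty$, and
\begin{equation}\label{eq:vs}
  \Prob^q_\nu\bigl(r^\nu_{k..k+n}-r_{k..k+n}>d_\nu(k,\eps)+n\eps
  \bigm| z_{<k}\bigr)\le\varphi_\nu(n,\eps)
\end{equation}
for all $k,n\ge1$ and all $\nu$-possible $z_{<k}$, where
$q=p_\nu^{z_{<k}}$.
\end{definition}

For a history that is not $\nu$-possible we require nothing, and let
$p_\nu^{z_{<k}}$ be an arbitrary policy.

\begin{definition}[recoverable]\label{def:rec}
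Let $\nu$ be upper explorable. It is \emph{recoverable} if each
$\nu$-possible $z_{<k}$ admits a policy $q$ with
$\Prob^q_\nu(\up V=\up V^*_\nu\mid z_{<k})=1$.
\end{definition}

\section{Main Results}\label{sec:main}

The main theorem is Theorem~3 of \cite{RH08}.

\begin{theorem}[value-stable $\Rightarrow$ self-optimizing]
\label{th:main}
Let $\C$ be countable and let all its members be value-stable. Then a
single policy $p$ satisfies $\frac1m r_{1..m}\to V^*_\mu$,
$\Prob^p_\mu$-almost surely, for every $\mu\in\C$.
\end{theorem}

Here is the idea; the proof is in Appendix~\ref{sec:proofs}. Time is
cut into stages, fixed in advance. In stage $s$ the agent lists the
first $s$ environments of $\C$, highest value first. It follows the
recovery policy of the top one until the rewards lag behind that
environment's value by more than $2^{-s}m$ in total, where $m$ is the
current step. It then does the same with the second, and so on.

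If the stages start late enough, the true environment $\mu$ fails this
test in only finitely many of them. In every other stage whose list
contains $\mu$, the agent never gets past $\mu$. So each environment it
follows promises at least $V^*_\mu$ per step, and is abandoned as soon
as it is about $2^{-s}m$ short of its promise. Up to time $m$, stage
$s$ therefore costs at most about $s2^{-s}m$. Since $\sum_s s2^{-s}$
converges, the total cost is $o(m)$.

\paradot{Upper self-optimizingness}
The second result is Theorem~4 of \cite{RH08}.

\begin{theorem}[recoverable $\Rightarrow$ upper self-optimizing]
\label{th:upper}
Let $\C$ be countable and let all its members be recoverable. Then a
single policy $p$ satisfies $\up V=\up V^*_\mu$,
$\Prob^p_\mu$-almost surely, for every $\mu\in\C$.
\end{theorem}

As in the original proof, every environment gets infinitely many turns.
We replace the likelihood test that ends a turn by a deadline, set when
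the turn begins.

\section{Non-recoverable environments}\label{sec:nonrec}

Both proofs use the optimality of $V^*_\nu$ or $\up V^*_\nu$ only in
their last sentence, to turn a lower bound into an equality. They
therefore apply to other targets as well.

\begin{theorem}[arbitrary targets]\label{th:targets}
Let $\C$ be a countable class of environments, not necessarily
explorable, and let $v_\nu\in[0,1]$ for $\nu\in\C$.
\begin{itemize}
\item[(i)] If each $\nu$ admits the choices in
  Definition~\ref{def:vs} with $v_\nu$ in place of $V^*_\nu$, then one
  policy has $\low V\ge v_\mu$ a.s.\ in every $\mu\in\C$.
\item[(ii)] If for each $\nu$ and each $\nu$-possible $z_{<k}$ some
  policy $q$ has $\Prob^q_\nu(\up V\ge v_\nu\mid z_{<k})=1$, then one
  policy has $\up V\ge v_\mu$ a.s.\ in every $\mu\in\C$.
\end{itemize}
\end{theorem}

Take for $v_\nu$ the infimum, over $\nu$-possible histories, of the
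optimal value (respectively, upper value) after that history. This
gives the two parts of Theorem~6 of \cite{RH08}, on worst-case
self-optimizing policies.

\section{Discussion}\label{sec:disc}

\paradot{Summary}
Learning in a countable value-stable class reduces to two facts. The
true environment rarely fails the reward test, and an optimistic
candidate loses little before it fails. The first is a union bound. The
second holds on every trajectory, so we need to know nothing about how
a wrong candidate's policy behaves in the true environment.

\paradot{Outlook}
The proof also gives a finite-time statement. If $\mu$ is among the
first $S$ environments, then with probability at least $1-2^{1-S}$ it
is rejected in no stage $s\ge S$, and \eqref{eq:total} below yields
\[
  \tfrac1m r_{1..m}\ \ge\ V^*_\mu-\frac{t_S}{m}-(S+1)\,2^{2-S}
  \qquad\text{for all } m,
\]
where $t_S$ is the first step of stage $S$. The growth of $t_S$ depends
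on the class, and we have not tried to optimize it. It is natural to
ask for the best rate under quantitative assumptions on $r^\nu$,
$d_\nu$ and $\varphi_\nu$. Countability serves only to exhaust $\C$ by
finite lists, but it cannot simply be omitted
\cite[Section~7]{RH08}.

\appendix
\section{Proofs of Theorems \ref{th:main}, \ref{th:upper}
and \ref{th:targets}}\label{sec:proofs}

Define the \emph{shortfall} relative to $\nu$ on steps $k,\dots,m$ by
\[
  L^\nu_{k,m}=\sum_{i=k}^m\,(V^*_\nu-r_i).
\]
Each summand is at most $1$.

\begin{lemma}[large shortfalls are rare]\label{lem}
Let $\nu$ be value-stable and $\eps>0$. If $k$ is large enough, then
for every $\nu$-possible $z_{<k}$, with $q=p_\nu^{z_{<k}}$,
\begin{equation}\label{eq:rare}
  \Prob^q_\nu\bigl(L^\nu_{k,m}>\eps m\text{ for some }m\ge k
  \bigm| z_{<k}\bigr)\le\eps .
\end{equation}
\end{lemma}

\begin{proof}
Put $e_m=mV^*_\nu-r^\nu_{1..m}$. Since $e_m=o(m)$ and
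$d_\nu(k,\eps/2)=o(k)$, for large $k$ we have $\eps k>1$ and
\[
  e_m-e_{k-1}+d_\nu(k,\eps/2)\le\eps m/2\qquad\text{for all }m\ge k.
\]
Suppose that $L^\nu_{k,m}>\eps m$, where $m=k+n$. Then $n+1>\eps k$,
because the shortfall has $n+1$ summands. Moreover,
\[
  r^\nu_{k..m}-r_{k..m}=L^\nu_{k,m}-(e_m-e_{k-1})
  >d_\nu(k,\eps/2)+n\eps/2 .
\]
By \eqref{eq:vs} and the union bound, the probability in
\eqref{eq:rare} is at most $\sum_{n>\eps k-1}\varphi_\nu(n,\eps/2)$.
This does not depend on the history and tends to $0$ as $k\to\infty$.
\end{proof}

\paradot{Proof of Theorem~\ref{th:main}}
Enumerate $\C$ and let $\C_s$ consist of its first $s$ members (all of
them, if there are fewer). By Lemma~\ref{lem}, choose integers
$t_1<t_2<\cdots$ with $t_s\ge2^s$ such that \eqref{eq:rare} holds with
$\eps=2^{-s}$ for all $\nu\in\C_s$ and all $k\ge t_s$. \emph{Stage} $s$
consists of the steps $t_s,\dots,t_{s+1}-1$.

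\begin{quote}
\textbf{The policy $p$.} In stage $s$, try the members of $\C_s$ one
after another in decreasing order of $V^*_\nu$, breaking ties by index.
A \emph{trial} of $\nu$ that begins at step $k$ follows
$p_\nu^{z_{<k}}$. It lasts until the stage ends or until, after some
step $m$,
\[
  L^\nu_{k,m}>2^{-s}m ,
\]
in which case $\nu$ is \emph{rejected} for this stage. Before stage
$1$, and whenever the list is exhausted, take a fixed action.
\end{quote}
Let $\mu\in\C$ be the true environment.

\smallskip
\emph{Step 1: $\mu$ is rejected only finitely often.}
Let $\mu\in\C_s$. Stage $s$ contains at most one trial of $\mu$.
Condition on a history $z_{<k}$ of positive probability at which this
trial begins. Then $k\ge t_s$, and $p$ agrees with $p_\mu^{z_{<k}}$
while the trial lasts, so by \eqref{eq:rare} the conditional
probability of rejection is at most $2^{-s}$. These histories are
mutually exclusive, so $\mu$ is rejected in stage $s$ with probability
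at most $2^{-s}$. By the Borel--Cantelli lemma, almost surely all
sufficiently large $S$ have the property that $\mu\in\C_S$ and $\mu$ is
rejected in no stage $s\ge S$. Fix such an outcome and such an $S$.

\smallskip
\emph{Step 2: adding up the shortfalls.}
From stage $S$ on, the agent never passes $\mu$ in its list. Hence
every step from $t_S$ on belongs to a trial of some $\nu$ with
$V^*_\nu\ge V^*_\mu$. Fix $m\ge t_S$. Consider a trial of $\nu$, in a
stage $s\ge S$, that has begun by step $m$, and let $k,\dots,l$ be its
steps up to time $m$. Since it did not end before step $l$,
\[
  L^\mu_{k,l}\ \le\ L^\nu_{k,l}\ \le\ L^\nu_{k,l-1}+1
  \ \le\ 2^{-s}m+1\ \le\ 2^{1-s}m ,
\]
where the last inequality uses $m\ge t_s\ge2^s$. Stage $s$ has at most
$s$ trials, so
\begin{equation}\label{eq:total}
  mV^*_\mu-r_{1..m}\ =\ L^\mu_{1,m}\ \le\
  t_S+m\sum_{s\ge S}s\,2^{1-s}.
\end{equation}
Divide by $m$, let $m\to\infty$, and then let $S\to\infty$. This gives
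$\low V\ge V^*_\mu$ almost surely. Finally, $\up V\le V^*_\mu$ almost
surely because $\mu$ is explorable. \qed

\paradot{Proof of Theorem~\ref{th:upper}}
Let $\nu_1,\nu_2,\dots$ list every member of $\C$ infinitely often. The
policy acts in consecutive turns. Suppose that turn $s$ begins after
the history $z_{<k}$, and put $\nu=\nu_s$. If $z_{<k}$ is not
$\nu$-possible, the turn consists of one fixed action. Otherwise choose
$q$ with $\Prob^q_\nu(\up V\ge\up V^*_\nu\mid z_{<k})=1$, and then
$M\ge k$ with
\[
  \Prob^q_\nu\bigl(\tfrac1m r_{1..m}>\up V^*_\nu-2^{-s}
  \text{ for some }m\in[k,M]\bigm| z_{<k}\bigr)\ge1-2^{-s}.
\]
Such an $M$ exists because these events increase with $M$ to an event
of probability one. The turn consists of following $q$ through step
$M$.

Let $\mu$ be the true environment. A turn with $\nu_s=\mu$ fails to
contain such a step $m$ with probability at most $2^{-s}$. By the
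Borel--Cantelli lemma, almost surely only finitely many of these turns
fail, and so $\up V\ge\up V^*_\mu$. The reverse inequality holds almost
surely because $\mu$ is upper explorable. \qed

\paradot{Proof of Theorem~\ref{th:targets}}
For (i), write $v_\nu$ for $V^*_\nu$ in the definition of the
shortfall, in Lemma~\ref{lem} and in the proof of
Theorem~\ref{th:main}. For (ii), write $v_\nu$ for $\up V^*_\nu$ in the
proof of Theorem~\ref{th:upper}. In both cases omit the last sentence
of the theorem's proof. \qed

\end{document}
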